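# Latent Multi-Hop Recall at the Price of One Hop: Ordered Reads, Fragmentation, and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a network that follows $k$ facts in one forward pass store its knowledge several times over? Anonymous (2026) prove a per-hop storage charge for position-factorized memories and conjecture it for all constant-depth transformers. We show that the conjecture fails by the full factor $k$, even on incompressible graphs and with binary stored values. If the facts split into many cells that queries rarely cross, a constant-depth transformer answers $k$-hop queries from $1+\delta$ copies of the graph, for any fixed $k$ and $\delta>0$. The construction rests on codes of rate near one in which every message can be read $k$ times from left to right. We prove converses for all sparsely activated memories, under arbitrary encodings. For incompressible families of bijective relations, the latent premium can be removed exactly when deleting a vanishing fraction of the facts leaves no linear-size component. On disjoint random communities, the depth $L$ needed for premium $\delta\le1$ satisfies $\log\log L=\Theta(k\log(2/\delta))$ for $k\ge5$. Finally, latent storage is not additive: $m$ unrelated corpora cost $\Theta(k)$ copies when encoded separately and $\Theta(1+k/\log\log m)$ copies when encoded together.

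## 1 Introduction

A model that reasons aloud can consult one table of facts as often as it likes. In a single forward pass it cannot, because the layers that produced the first bridge entity are already behind it. The standard remedy is one table per hop (Ravfogel et al., 2026), and trained two-hop models appear to learn each fact twice (Johnston & Belrose, 2025).

Anonymous (2026) call the excess over chain-of-thought (CoT) storage the *latent premium* and ask how the graph determines it. They charge each pair of a fact and a hop position, and subtract a credit for macros. They prove that this charge, $H_k-S_k$, is necessary in a restricted class of memories under stated balance and selector hypotheses. Their Conjecture 1 extends the bound to all constant-depth transformers without intermediate emission.

This accounting treats unrelated facts as unable to help one another. They can. Let $x$ and $z$ be the fact tables of two unrelated corpora, and store three layers, with addition modulo 2:
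$$x,\qquad x+z,\qquad z.$$
A two-hop query about $x$ reads its first fact from layer 1 and its second from layers 2 and 3. A query about $z$ uses layers 1 and 2, then layer 3. Three tables do the work of four. This paper determines how far the saving goes.

1. **Ordered reads.** For every $k$ there are codes of rate $1/(1+\delta)$ in which each message has $k$ successive recovery sets. Their optimal length is doubly exponential in $k\log(2/\delta)$ (Theorem 1).
2. **Latent recall at CoT cost.** Given a partition into sufficiently small cells, a constant-depth transformer with $(1+\delta)|E|$ hidden units answers every non-crossing query and never confabulates (Theorem 2). This refutes the conjecture (Corollary 1).
3. **Which graphs carry a premium.** For sparse memories and incompressible families, the premium vanishes if and only if the graph fragments. The criterion is the same for all $k\ge2$ (Theorem 3).
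4. **Depth and composition.** We give matching bounds on the depth and the number of corpora needed to share the premium (Theorem 4). Separately encoded modules lose a factor of order $k$ even when no query crosses between them (Corollary 2).

## 2 Related Work

Wang et al. (2024) and Johnston & Belrose (2025) give empirical evidence that transformers keep separate stores for the two hops. Ravfogel et al. (2026) construct latent $k$-hop transformers from $k$ tables or from exponentially large embeddings. Their lower bound counts graphs, so it does not exceed one copy. The bound of Anonymous (2026) exceeds one copy, but assumes that an entry resolves at most one labeled fact per slot. Their Remark 8 identifies entries shared among facts as the possible escape. Their crossing mass, introduced to study composition errors, turns out to govern capacity as well.

The two-read code $x_1,\ x_1+x_2,\dots,x_{M-1}+x_M,\ x_M$, which includes the example above, is due to Uhlig (1974). He used it to evaluate a function on several inputs known in advance. Batch codes (Ishai et al., 2004) and PIR codes (Fazeli et al., 2015) give many disjoint recovery sets at high rate. Those sets may interleave, which is of no use when each address depends on the previous answer. For serial quantum lookups, Huggins et al. (2025) save nearly a factor of two. We know of no earlier codes of rate near one with three or more *ordered* recovery sets. Our converse builds on cell sampling (Panigrahy et al., 2010; Larsen, 2012), and our addressing uses the rank directory of Jacobson (1989).

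## 3 A Theory of the Latent Premium

### 3.1 Setup

A graph $G$ has $n$ entities $V$ and $R$ relations $f_r:V\to V$, with $2\le R\le n$. The fact $(u,r)\in E=V\times[R]$ has subject $u$ and object $f_r(u)$. Logarithms are binary. Put
$$N=|E|=nR,\qquad B=N\log n,\qquad \lambda(x)=\log\log(x+3).$$
One copy of the graph is $N$ entries, or $B$ bits. This is what CoT uses.

A query $q=(v_0,r_1,\dots,r_k)$ visits $v_j=f_{r_j}(v_{j-1})$, uses the facts $e_j=(v_{j-1},r_j)$, and has answer $v_k$. For a query distribution $\mu$ and a partition $\mathcal P$ of $E$ into cells, $\mathrm{cross}_k(\mathcal P)$ is the mass of queries that use more than one cell.

Transformers have softmax attention, ReLU feed-forward blocks and residual connections, without normalization or weight sharing. They receive the $k+1$ query tokens and output an entity or $\bot$ after one pass. A hidden unit is a gated key–value entry.

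### 3.2 Ordered reads

**Definition 1 (Ordered reads).** *A code of dimension $M$ and length $\ell$ is an injective linear map $x\in\mathbb F_2^M\mapsto y\in\mathbb F_2^\ell$. Its redundancy is $\ell/M-1$. A read of the message $x_i$ is a set $S\subseteq[\ell]$ with $\sum_{p\in S}y_p=x_i$ for all $x$. Reads $S_1,\dots,S_k$ are ordered if $\max S_j<\min S_{j+1}$ for all $j<k$. The code has $k$ ordered reads if every message does.*

**Theorem 1 (Optimal length).** *Let $0<\delta\le1$. For every $k$ there is a code with $k$ ordered reads and redundancy at most $\delta$. For $k\ge3$, the least length $\ell$ of such a code satisfies*
$$\log\log\ell=\Theta\big(k\log(2/\delta)\big),$$
*with absolute constants.*

The construction uses one operation. Suppose a symbol $y$ is determined by later symbols. Replace it by an encoding of a fresh message $z$, followed by $y+z$. Then $y$ is still available in the same place, and $z$ gains a read. The encoding of $z$ is now itself determined by later symbols, so the operation can be repeated. The proof is in Appendix A.

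### 3.3 Upper bound

**Theorem 2 (Latent recall from $1+\delta$ copies).** *For $k\ge2$ and $0<\delta\le1$ there is $M_*$, with $\log\log M_*=O(k\log(2/\delta))$, such that the following holds for all large $n$. Let $G$ and $\mu$ be arbitrary, and let $\mathcal P$ have cells of size at most $N/M_*$. There is a transformer of depth at most $M_*$ and width $d=O(\log n+k\log R)$ such that:*

1. *it has at most $(1+\delta)N$ hidden units, and its weights are integers of magnitude $O(d)$;*
2. *at most $(1+\delta)B$ weights depend on $G$ or $\mathcal P$, and each of these is $0$ or $1$;*
3. *it never answers incorrectly, and it abstains on mass at most $\mathrm{cross}_k(\mathcal P)$.*

The cells may be groups of entities, such as patient records. They may also be groups of relations, in which case the theorem applies to any graph whose queries stay within one of many topics. A cell may hold a constant fraction of the graph, far more than the residual stream can carry.

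Let $\mathcal G_m$ be the family of graphs in which $V$ is split into $m$ fixed equal communities and every relation permutes each community. Queries on this family are uniform.

**Corollary 1 (The conjecture fails by a factor $k$).** *Let $m\ge M_*$, $R\ge k^2$, and $n$ be large. For every $G\in\mathcal G_m$, the entry charge of Anonymous (2026, Theorem 2) at total failure mass $\varepsilon'$ satisfies*
$$\widetilde H_k^{\varepsilon'}\ge(1-\varepsilon')kN,$$
*and $H_k-S_k=kN$ at full coverage. Yet a constant-depth transformer with $(1+\delta)N$ entries answers every query correctly.*

The parameter form fails by the same factor. As $n,R\to\infty$, the transformer has at most $(2+o(1))(1+\delta)Nd$ parameters, against a conjectured $2kNd$ at zero error. Proofs are in Appendix B.

**Remark 1.** Algebraically compressible graphs give cheaper counterexamples to the literal conjecture. So do long layered graphs stored in topological order. Neither effect is at work here. A random member of $\mathcal G_m$ has entropy $(1-o(1))B$, and no arrangement of single-community entries in a sparse memory avoids a cost of order $k$ (Corollary 2).

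### 3.4 Lower bound

The converses allow any encoding and do not require the memory to execute a witness. They restrict how many entries are active.

**Definition 2 (Sparse memory).** *A sparse memory has $L$ layers of entries. Each entry is a bit string of prescribed length at most $w$, whose content is an arbitrary function of $G$. The size $P$ is the total length of the entries.*

*Layers are processed in order. Each entry is scored by a fixed, arbitrary function of its address and content, the query, and the addresses and contents of the active entries in earlier layers. The $t$ highest-scoring entries of the layer become active, with ties broken by address. The output is a fixed, arbitrary function of the query and the active entries. All these functions may also see a header of $o(B)$ graph-dependent bits.*

This covers gated key–value blocks with at most $t$ open gates, top-$t$ memory layers, and hashed tables. Small dense components fit in the header. The transformer of Theorem 2 is a sparse memory with $t=1$ and $w=O(\log n)$.

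From here on, $k,L,t,m$ are fixed and $n\to\infty$, with
$$R\to\infty,\qquad R,\,w=n^{o(1)},\qquad w=o(R\log n).$$
The last condition says that one entry cannot hold an entity's whole neighborhood.

A family $\mathcal G$ of graphs whose relations are permutations is *incompressible* if $\log|\mathcal G|=(1-o(1))B$. A memory *solves* $\mathcal G$ if it outputs $v_k$ with probability $1-o(1)$ for a uniform $G\in\mathcal G$ and a uniform query.

**Definition 3 (Fragmentation).** *$\mathrm{frag}(G)$ is the least $\kappa$ such that $V$ has a partition into sets of size at most $\kappa n$, with at most $\kappa N$ facts joining different sets.*

**Theorem 3 (When the premium vanishes).** *Let $k\ge2$ and let $\mathcal G$ be incompressible. The following are equivalent.*

1. *For every $\delta>0$, some sparse memory of size at most $(1+\delta)B$ solves $\mathcal G$.*
2. *$\mathrm{frag}(G)\to0$ in probability.*

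*Moreover, a solution of size $(1+\delta+o(1))B$ implies $\Pr[\mathrm{frag}(G)>\kappa]\to0$ for every $\kappa>\sqrt{2\delta}$.*

Thus, if two latent hops carry no premium, neither does any fixed number of hops. Support counts cannot detect this property, since all the graphs in the theorem have $H_k-S_k=kN$ at full coverage (Appendix B.2).

### 3.5 Composition

**Theorem 4 (The price of $m$ unrelated corpora).** *There are absolute constants $c,C>0$ with the following properties.*

1. *Let $k\ge5$ and $0<\delta\le1$. A sparse memory of depth $L$ and size at most $(1+\delta)B$ that solves $\mathcal G_m$ exists if*
$$\lambda(\min\{m,L\})\ge Ck\log(2/\delta).$$
*It exists only if $\lambda(\min\{m,L\})\ge ck\log(2/\delta)$.*
2. *Let $k\ge2$. Every sparse memory of depth $L$ that solves $\mathcal G_m$ has*
$$P\ge(c-o(1))\Big(1+\frac{k}{\lambda(\min\{m,L\})}\Big)B.$$
*At some constant depth, size $C(1+k/\lambda(m))B$ suffices.*

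On these graphs the per-hop charge therefore survives in a corrected form: it must be divided by the double logarithm of the smaller of the depth and the number of communities.

**Corollary 2 (The cost of modularity).** *Suppose that each entry of a sparse memory solving $\mathcal G_m$ is assigned to one community and depends on that community alone. Then $P=\Omega(kB)$, with a constant independent of $m$ and $L$.*

Here the crossing mass is zero, so the composition floor of Anonymous (2026) predicts no errors. A union of separately encoded modules still needs order $k$ times the storage of a joint memory, once $m$ is large. Appendices C and D prove the results of Sections 3.4 and 3.5.

## 4 Conclusion and Future Work

Feed-forward computation needs redundancy to reuse a fact, but unrelated facts can share that redundancy. On fragmented graphs, sharing brings latent storage down to CoT storage. For two hops, Uhlig's code does this with $O(1/\delta)$ tables. For long chains, the required depth is doubly exponential, so the full saving is out of reach at practical depths.

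The constructions, and hence the refutation, hold for ordinary transformers. The converses hold for sparse memories, and we do not prove them for densely activated networks. All results concern representation. Whether training finds even the three-table code of Section 1 is open, as is the extension to branching relations.

## A Proof of Theorem 1

### A.1 (Substitution)

For a code $C$, let $K(C)$ be the maximum number of ordered reads of a uniformly random message.

**Lemma 1.** *Let $C,C'$ have lengths $\ell,\ell'$ and the same redundancy $\rho$. There is a code $C*C'$ of length $\ell\ell'$ and redundancy $\rho$ such that $K(C*C')$ stochastically dominates the mixture*
$$K(C)\ \text{ with probability }\tfrac1{1+\rho},\qquad K(C')+1\ \text{ with probability }\tfrac{\rho}{1+\rho}.$$

*Proof.* Let the dimensions be $M$ and $M'$. Call a position of $C$ *spare* if its symbol is a linear combination of later symbols. Counting rank from right to left shows that exactly $\ell-M=\rho M$ positions are spare.

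Encode $M'$ independent message vectors with $C$, and collect their $p$-th symbols in $\mathbf y_p\in\mathbb F_2^{M'}$. For each spare $p$, take a fresh message vector $\mathbf z_p\in\mathbb F_2^{M'}$. The new codeword consists of $\ell$ blocks. Block $p$ is
$$\big(C'(\mathbf z_p),\ \mathbf y_p+\mathbf z_p\big)\ \text{ if $p$ is spare},\qquad \mathbf y_p\ \text{ otherwise}.$$
The dimension is $MM'+\rho MM'=\ell M'$, and a fraction $\rho/(1+\rho)$ of the messages is fresh. The length is $\ell M'+\rho M\ell'=(1+\rho)\ell M'=\ell\ell'$.

Block $p$ linearly determines $\mathbf y_p$, because $C'$ is injective. Each old message therefore keeps its ordered reads.

A coordinate of $\mathbf z_p$ has its ordered reads inside $C'(\mathbf z_p)$. Since $p$ is spare, later blocks determine $\mathbf y_p$. Adding it to $\mathbf y_p+\mathbf z_p$ gives one more read, entirely to the right of $C'(\mathbf z_p)$. □

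For example, $(x,x)*(z,z)=(z,z,x+z,x)$. The message $z$ has reads $\{1\},\{2\},\{3,4\}$, and $x$ has reads $\{2,3\},\{4\}$.

### A.2 (Iteration)

Let $a=\lceil4/\delta\rceil\ge4$, and let $C_0$ be the parity-check code of dimension $a$ and length $a+1$. Define
$$C_{j+1}=(\cdots((C_j*C_j)*C_j)\cdots)*C_j,$$
with $a^2$ products. Every $C_j$ has redundancy $1/a$.

A random message of $C_{j+1}$ comes from the leftmost factor with probability $\xi=(1+1/a)^{-a^2}\le2^{-a}$. Otherwise it gains a read. Hence $K(C_{2k})$ dominates $1+\mathrm{Bin}(2k,1-\xi)$, and
$$\mathbb E\,(k-K(C_{2k}))_+\le k\binom{2k}{k}\xi^k\le k(4\xi)^k\le4\xi\le\frac1a.$$

Append one plain copy of a message for each read that it lacks. The resulting code has $k$ ordered reads and redundancy at most $2/a\le\delta$. Its length is at most $2(a+1)^{(a^2+1)^{2k}}$. This proves the upper bound for every $k\ge1$.

### A.3 (An entropy inequality)

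We prove the converse in a form that also covers nonlinear encodings. Let $h$ be a polymatroid, that is, a monotone submodular set function with $h(\emptyset)=0$, on messages $X_i$ and blocks $Y_1,\dots,Y_\ell$. Conditional entropy and mutual information $I$ are defined from $h$ as usual.

Assume that the messages are independent, with masses $w_i=h(X_i)>0$. A *window* of $X_i$ is an interval $J$ with $h(X_i\mid Y_J)=0$. Put
$$p=\sum_jh(Y_j),\qquad \Delta=p-h(Y),\qquad D=\max\{1,\lceil\log\ell\rceil\},\qquad\Lambda=1+\ln D.$$

**Lemma 2.** *Suppose that $X_i$ has $k_i$ disjoint windows.*

1. *$\sum_iw_ik_i\le40\Lambda p$.*
2. *If $\sum_i w_i=1$, all $k_i\ge k\ge3$, and $p\le1+\delta$ with $0<\delta\le1$, then $k\ln(2/\delta)\le72\Lambda$.*

*Proof.* Fix the disjoint windows and discard messages with $k_i=0$. The remaining mass $\omega$ is at most $h(Y)$. By submodularity, if two sets of blocks both determine a set of messages, their mutual information is at least the mass of those messages.

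*Step 1 (a budget across scales).* Pad with empty blocks to $2^D$ blocks, and form the dyadic tree with leaves at level $0$. Let $h_s$ be the sum of $h(Y_v)$ over the nodes $v$ at level $s$, and set $h_s=h_D$ for $s>D$. The sequence is nonincreasing, and $h_0-h_D=\Delta$.

For $v$ at level $s<s'$, its two *$s'$-sides* are the parts of its ancestor at level $\min\{s',D\}$ lying to the left and to the right of $v$. By the chain rule, the sum over such $v$ of the mutual information between $v$ and its right side is $h_s-h_{s'}$. The same holds on the left.

Let $\mathcal T_i$ be the subtree of nodes that contain one of the windows of $X_i$. For $v\in\mathcal T_i$ at level $s$, let $g_i(v)$ be the least $g\ge1$ such that an $(s+g)$-side of $v$ contains another of them. Set $g_i(v)=\infty$ if there is none, and put $W_i=\sum_{v\in\mathcal T_i}1/g_i(v)$.

Using $1/g=\sum_{g'\ge g}1/(g'(g'+1))$, we get
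$$\sum_iw_iW_i\le2\sum_{0\le s<s'}\frac{h_s-h_{s'}}{(s'-s)(s'-s+1)}=2\sum_{y=1}^D(h_{y-1}-h_y)\sum_{s=0}^{y-1}\frac1{y-s}\le2\Lambda\Delta.\tag{1}$$
Let $b_i$ be the number of nodes with two children in $\mathcal T_i$. The mutual informations between siblings sum to $\Delta$, so
$$\sum_iw_ib_i\le\Delta.\tag{2}$$

*Step 2 (many windows consume the budget).* Assign each window of $X_i$ to the lowest node containing it. A node receives at most one, since two disjoint windows cannot both cross its midpoint or both equal the same leaf.

Partition $\mathcal T_i$ into $2b_i+1$ vertical paths. Each starts at a leaf or branching node of $\mathcal T_i$ and continues upward through nodes with one child in $\mathcal T_i$. On one path, let $y_1<\dots<y_a$ be the levels that receive a window. Put
$$J=\lfloor(a-1)/3\rfloor,\qquad z_j=y_{3j+1}\ \ (0\le j\le J),\qquad d_j=z_{j+1}-z_j.$$

Let $0\le j\le J-2$, and let $v$ be the node of the path at a level $s\in[z_j,z_{j+1})$. Three windows are assigned to proper ancestors of $v$ below level $z_{j+2}$. None lies inside $v$, so any that meets $v$ contains one of its two end blocks. At least one of the three therefore misses $v$, and $g_i(v)\le z_{j+2}-1-s$.

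For any $\theta\in(0,1)$, these nodes contribute to $W_i$ at least
$$\sum_{g=d_{j+1}}^{d_j+d_{j+1}-1}\frac1g\ \ge\ \ln\Big(1+\frac{d_j}{d_{j+1}}\Big)\ \ge\ \theta\ln\frac1\theta+\theta\ln\frac{d_j}{d_{j+1}},$$
where the last step is weighted AM–GM.

The final terms telescope, and $J-1\ge(a-6)/3$. So the path contributes at least $\frac{a-6}3\theta\ln\frac1\theta-\theta\ln D$. This also holds when $J\le1$, since the expression is then nonpositive.

Sum over paths and messages, and apply (1) and (2):
$$\sum_iw_ik_i\le6(\omega+2\Delta)+\frac{3\Lambda\,\big(2\Delta+\theta(\omega+2\Delta)\big)}{\theta\ln(1/\theta)}.\tag{3}$$
Taking $\theta=1/2$ and using $\omega+\Delta\le p$ proves part 1.

In part 2 we have $\omega=1$ and $\Delta\le\delta$. Taking $\theta=\delta/2$ gives $k\le18+21\Lambda/\ln(2/\delta)$. This proves part 2 for $k\ge36$.

*Step 3 (three windows).* Choose three windows of each message. Assign the message to the lowest node containing the middle one.

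The messages assigned to a leaf $j$ have mass at most $I(Y_j;Y_{>j})$, and these terms sum to $\Delta$.

For an internal node, let $U,U'$ be its children, and let $A,A'$ be all the blocks before and after it. The messages $X$ assigned to this node are determined by each of $AU$, $UU'$ and $U'A'$. Hence
$$I(U;U'A')+I(U';AU)\ \ge\ I(U;X\mid U')+I(U';X)=h(X).$$
By the chain rule, the left side sums to at most $2\Delta$ over any one level. Thus $1\le(2D+1)\delta$, and $\ln(2/\delta)\le\ln(6D)\le2\Lambda$. This proves part 2 for $3\le k\le36$. □

For a code, take $h$ to be rank divided by $M$, and take as windows the intervals spanned by the reads. Part 2, together with $\ell\ge3$, gives the lower bound of Theorem 1. □

## B Proofs of Theorem 2 and Corollary 1

### B.1 (Realization)

**Lemma 3.** *Fix $\kappa,\zeta>0$ and a code of dimension $M$ and length $\ell$ with $k$ ordered reads. For large $n$ and cells of size at most $\kappa N$, the conclusions of Theorem 2 hold with depth $O(\ell)$ and with $1+\delta$ replaced by $\ell/M+\ell\kappa+\zeta$. The network is a sparse memory with $t=1$, depth $3\ell$ and $w=O(\log n)$.*

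*Proof. Tables.* Put the cells into $M$ bins, always choosing the lightest bin. Each bin then has at most $U=\lfloor N/M+\kappa N\rfloor$ facts. Number the facts of each bin from zero in lexicographic order of (relation, subject), and call this number the fact's *row*.

For each row, apply the code bitwise to the $M$ binary object names in that row, using zero for a missing fact. This gives tables $T_1,\dots,T_\ell$, each with $U$ entries of $\lceil\log n\rceil$ bits. Let $S(\beta,j)$ be the $j$-th read of bin $\beta$.

*Router.* Let $g\ge12\ell(M+1)/\zeta$ be a fixed power of two. A *chunk* consists of the facts $(u,r)$ with given $r$ and $\lfloor u/g\rfloor$. There are at most $2N/g$ chunks.

The router has two tables. The first is keyed by a chunk and lists the bins of its facts. The second is keyed by a chunk and a bin, and counts that bin's facts in earlier chunks. Together they give the bin and row of any fact.

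Place a router before each $T_p$. The routers have at most $\zeta N/6$ entries in total, each of at most $3\log n$ bits for large $n$.

*Execution.* Maintain the current entity $v$, a hop counter $j$, and an accumulator. At stage $p$, provided $j\le k$, do the following.

1. Route $(v,r_j)$ to its bin $\beta$ and row $u$. If $\beta$ is not the bin of the first fact, raise an abstention flag and stop.
2. If $p\in S(\beta,j)$, add $T_p[u]$ to the accumulator modulo 2.
3. If $p=\max S(\beta,j)$, move the accumulator into $v$, clear it, and increment $j$.

The reads are ordered, so hop $j$ finishes before the first table needed by hop $j+1$ in the same bin. By induction, $v$ follows the true path as long as the path stays in one bin. If the path leaves that bin after hop $j<k$, another stage exists and raises the flag. So every non-crossing query is answered, and no answer is wrong.

*Network.* Embed tokens by their binary names and one-hot positions. One feed-forward block moves each name into coordinates reserved for its position. One uniform attention head, with its value matrix scaled by $k+1$, collects the names in fresh coordinates at the last token. All other attention value matrices are zero.

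An entry with key $z$ is the unit $\mathrm{ReLU}(1-\|x-z\|_1)$, whose argument is affine in the binary address $x$. Its outgoing weights are its value bits. The keys enumerate all addresses, so only the values depend on $G$ and $\mathcal P$.

The rest of a stage is a Boolean circuit of absolute constant depth and unbounded fan-in. It has $O(\log n+k\log R)$ gates for selecting and moving registers. A further bounded number of gates, depending on the code and $g$, computes functions of the control bits in disjunctive normal form. The only arithmetic is adding a number below $g$ to a row count, and there each high-order carry is one AND gate.

Each level of gates is one ReLU block that writes to scratch coordinates. Scratch bits are cleared by subtracting $\mathrm{ReLU}(x)=x$. The control thus uses $O(\ell d)=o(N)$ units in all.

Finally, give each entity the logit minus its Hamming distance from $v$. Give $\bot$ the logit $1$ if the flag is raised and $-1$ otherwise. Adding up the tables, routers and control gives the stated counts. □

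For Theorem 2, take the code of A.2 with redundancy at most $\delta/3$. Let $\zeta=\delta/3$, and let $M_*=1/\kappa$ be a sufficiently large constant multiple of $\ell/\delta$. □

### B.2 (The conjectured charge)

Witnesses are unique here. So $\widetilde H_k^{\varepsilon'}$ is the least number of distinct (labeled fact or macro-fact, slot) pairs needed to rewrite the witnesses of a query set of mass at least $1-\varepsilon'$.

The relations are permutations. A macro-fact of length at least two therefore lies on at most $kR^{k-2}$ of the $NR^{k-1}$ witnesses. If queries of mass $\alpha$ use such macro-facts, they contribute at least $\alpha NR/k\ge\alpha kN$ pairs.

The other rewritten queries have mass at least $1-\varepsilon'-\alpha$ and use a single fact in each of $k$ slots. Each such pair carries mass at most $1/N$, so they contribute at least $(1-\varepsilon'-\alpha)kN$ further pairs.

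The total is at least $(1-\varepsilon')kN$. At full coverage, using no macros attains $kN$. This argument applies to every graph of permutations with $R\ge k^2$.

On $\mathcal G_m$, the partition by community has crossing mass zero. Theorem 2 gives Corollary 1. □

## C From Sparse Memories to Windows

Write $Y_J$ for the contents of the layers in $J$. The next lemma shows that a successful sparse memory must contain the kind of structure that Appendix B builds by hand.

**Lemma 4 (Timetable).** *Suppose a sparse memory of size $O(B)$ solves an incompressible family. Then there are an incompressible subfamily $\mathcal G'$, a set $E_0$ of $o(N)$ facts, and labels*
$$\tau(v)=(\tau_0(v),\dots,\tau_k(v))\in\{0,\dots,L\}^{k+1},\qquad\tau_0\equiv0,\quad\tau_k\equiv L,$$
*with the following properties.*

1. *The label of each fact's object is the same for all $G\in\mathcal G'$.*
2. *Let $X_{ab}$ list the objects of the facts outside $E_0$ with subject label $a$ and object label $b$. For $G$ uniform on $\mathcal G'$, and all $a$, $b$ and $1\le j\le k$,*
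$$H\big(X_{ab}\mid Y_{(a_{j-1},\,b_j]}\big)=o(B).$$

*Proof.* Fix $\eta\in(0,1/2)$ and let $T=tL$. Choose constants $\rho$, $\nu\in\mathbb N$ and $\theta$ with
$$\rho=\frac{\eta^k}{2k(L+1)^2},\qquad(1-\rho\eta^T)^\nu\le\eta,\qquad\theta=\frac{\eta}{\nu^2T}.$$
By Markov's inequality, all but a vanishing fraction of the graphs have failure probability at most $\eta^k/2$. Fix such a graph.

Each $e_j$ is uniform on $E$. Given $e_j$, the other $k-1$ relations are independent and uniform, and they determine the query.

**Step 1 (when a hop begins).** An entry is *attached* to $(e,j)$ if it is active with probability at least $\theta$ given $e_j=e$. Each pair has at most $T/\theta$ attached entries.

An entry is *popular* if it is attached to more than $\Gamma=w+\log n$ pairs. There are $O(N/\Gamma)$ popular entries, so their addresses and contents take $O(N)$ bits.

For a query, let $\sigma_j$ be the first layer with an active, unpopular entry attached to $(e_{j'},j')$ for some $j'\ge j$. Set $\sigma_j=L+1$ if there is none. Then $\sigma_1\le\dots\le\sigma_{k+1}=L+1$.

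An interval $J$ *serves* $(e,j)$ if
$$\Pr\big[\text{the answer is correct and }[\sigma_j,\sigma_{j+1})\subseteq J\ \big|\ e_j=e\big]\ge\rho.$$
The pair $(\sigma_j,\sigma_{j+1})$ takes at most $(L+1)^2$ values. So, except with probability $\eta^k/2+k(L+1)^2\rho=\eta^k$, the query's own interval $[\sigma_j,\sigma_{j+1})$ serves $(e_j,j)$ for every $j$.

**Step 2 (labels).** Let $\mathrm{next}_j(p,e)$ be the least $p'\in[p,L]$ such that $(p,p']$ serves $(e,j)$, or $\infty$ if there is none. It is nondecreasing in $p$.

For a query, put $p_0=0$ and $p_j=\mathrm{next}_j(p_{j-1},e_j)$. Outside the exceptional event of Step 1, induction gives $p_j\le\sigma_{j+1}-1$. Hence $\Pr[p_k>L]\le\eta^k$.

For $1\le j<k$, let $\tau_j(v)$ be the least $p\in\{0,\dots,L,\infty\}$ with $\Pr[p_j>p\mid v_j=v]\le\eta^j$. For all $1\le j\le k$ and all $u$,
$$\Pr[p_{j-1}\ge\tau_{j-1}(u)\mid v_{j-1}=u]\ge\eta^{j-1},\qquad\Pr[p_j>\tau_j(v_j)]\le\eta^j.\tag{4}$$

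Call a fact $e$ from $u$ to $v$ *$j$-late* if $\mathrm{next}_j(\tau_{j-1}(u),e)>\tau_j(v)$. If $e_j$ is $j$-late and $p_{j-1}\ge\tau_{j-1}(v_{j-1})$, then $p_j>\tau_j(v_j)$. The relation $r_j$ is independent of $(v_{j-1},p_{j-1})$. By (4), at most an $\eta$ fraction of the facts is $j$-late.

Also $\Pr[p_j=\infty]\le\eta^k$. So for $j<k$, at most an $\eta^{k-j}\le\eta$ fraction of the entities has $\tau_j=\infty$.

Let $E_0$ consist of the late facts and the facts with an infinite label coordinate at either endpoint. Then $|E_0|\le3k\eta N$. Reset infinite coordinates to $L$. For every fact $e\notin E_0$ with labels $(a,b)$ and every $j$, the interval $(a_{j-1},b_j]$ serves $(e,j)$.

The entity labels, the object labels and $E_0$ together take $2^{O(N)}$ values. Let $\mathcal G'$ be the largest class of the retained graphs on which they agree. It is incompressible because $N=o(B)$.

**Step 3 (advice).** Fix $a,b,j$ and put $J=(a_{j-1},b_j]$. We describe $X_{ab}$ to a decoder that knows $Y_J$.

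Use public randomness independent of $G$. It selects a set $Z$ containing each entry independently with probability $\eta$. It also selects $\nu$ independent uniform strings in $[R]^k$. Let $R'$ be the set of relations in these strings. Send the following:

- the contents of the entries in $Z$;
- the header, and the addresses and contents of the popular entries;
- the permutations $f_r$ for $r\in R'$;
- for each fact $e'$ with relation in $R'$ and each $j'$, the addresses and contents of the entries attached to $(e',j')$.

The expected length is $\eta P+O(N+n(w+\log n))+o(B)=\eta P+o(B)$.

**Step 4 (a short list for each object).** Consider a fact $e=(u,r)$ represented in $X_{ab}$. In each public string, replace the $j$-th relation by $r$, and choose $v_0$ so that $v_{j-1}=u$. The decoder finds $v_0$ by inverting known permutations. This gives $\nu$ independent uniform queries with $e_j=e$.

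The decoder runs the memory on each query with all unknown entries deleted. It forms candidates for $v_j$ in two ways.

- It treats the output as $v_k$ and pulls it back through the known permutations.
- For each active unpopular entry and each transmitted pair $(e',j')$ with $j'>j$ to which that entry is attached, it treats the subject of $e'$ as $v_{j'-1}$ and pulls it back.

The list has at most $\nu(T\Gamma+1)=n^{o(1)}$ candidates.

Call a query *good* if its true run is correct and $[\sigma_j,\sigma_{j+1})\subseteq J$. Call it *covered* if every active entry of its true run that is not attached to $(e,j)$ lies in $Z$. We claim that a good, covered query puts the true object on the list.

Before layer $\sigma_j$, every active entry is popular or unattached to $(e,j)$, and hence known. The layers in $[\sigma_j,\sigma_{j+1})$ are known in full. Deleting inactive entries changes nothing, so the decoder's run agrees with the true run before layer $\sigma_{j+1}$.

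If $\sigma_{j+1}=L+1$, the run outputs $v_k$. Otherwise, layer $\sigma_{j+1}$ has a truly active, unpopular entry attached to $(e_{j'},j')$ for some $j'>j$. That entry was transmitted, and it remains among the top $t$ after deletions. In both cases the list contains $v_j$.

Each query is good with probability at least $\rho$, because $J$ serves $(e,j)$. Two of the queries share an active entry unattached to $(e,j)$ with probability at most $T\theta$. Given queries that share no such entry, they are covered independently, each with probability at least $\eta^T$. So the list misses the object with probability at most
$$\nu^2T\theta+(1-\rho\eta^T)^\nu\le2\eta.$$

**Step 5 (counting bits).** For each fact send one flag bit, followed by an index into its list or, on a miss, the full object. Since the public randomness is independent of $G$,
$$H(X_{ab}\mid Y_J)\le\eta P+2\eta B+o(B).$$
This holds for every fixed $\eta$. Letting $\eta\to0$ sufficiently slowly proves the lemma. □

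We record two consequences. Since $H(G)=B-o(B)$ and each object has entropy at most $\log n$, every set $F$ of facts satisfies
$$H(\text{objects of }F)=|F|\log n-o(B).\tag{5}$$
There are boundedly many label pairs, so Lemma 4 also gives $H(G\mid Y)=o(B)$. Hence $P\ge H(Y)\ge B-o(B)$.

## D Proofs of Theorems 3 and 4 and Corollary 2

### D.1 (Theorem 3)

Suppose $\mathrm{frag}(G)\le\kappa$. Partition the facts by the set containing their subject. The cells have size at most $\kappa N$. A query crosses only if one of its facts joins different sets, which has probability at most $k\kappa$. Theorem 2 now shows that condition 2 implies condition 1.

For the converse, it suffices to prove the quantitative statement. Let $\kappa>\sqrt{2\delta}$, and suppose that $\Pr[\mathrm{frag}(G)>\kappa]$ is bounded away from zero along a subsequence. These graphs form an incompressible family that the memory solves. Apply Lemma 4 to this family, and order the entities by $\tau_1$.

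Take any cut of the order, and let $p$ be the value of $\tau_1$ just before it. A fact directed backward across the cut has labels $(a,b)$ with $b_1\le p\le a_1$. Let $F$ be the set of all facts with such labels.

By Lemma 4 with $j=1$, the objects of $F$ have entropy $o(B)$ given $Y_{\le p}$. By the case $j=2$, the same is true given $Y_{>p}$. Using (5),
$$|F|\log n\le I(Y_{\le p};Y_{>p})+o(B)\le P-H(Y)+o(B)\le(\delta+o(1))B.$$
The relations are permutations, so equally many facts cross in each direction. Every cut is therefore crossed by at most $(2\delta+o(1))N$ facts.

Split the order into consecutive sets of size $\lfloor\kappa n\rfloor$, the last possibly smaller. At most $(2\delta/\kappa+o(1))N<\kappa N$ facts join different sets. This contradicts $\mathrm{frag}(G)>\kappa$. □

### D.2 (Theorem 4, upper bounds)

The upper bound in part 1 is Theorem 2 with the partition by community.

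For part 2, A.2 gives a code of dimension $M\le m$ and redundancy at most $1$ with $k_0=\Omega(\lambda(m))$ ordered reads. For bounded $m$, use the one-symbol code and $k_0=1$. Repeat the codeword $\lceil k/k_0\rceil$ times to obtain $k$ ordered reads. Lemma 3 with $\kappa=1/m$ and $\zeta=1$ gives size at most $(4\lceil k/k_0\rceil+1)B$.

### D.3 (Theorem 4, lower bounds)

We argue along an arbitrary subsequence on which $P/B$ has a finite limit. The family $\mathcal G_m$ is incompressible by Stirling's formula.

*Mixing.* Let $U,U'$ be subsets of one community. The number of facts from $U$ to $U'$ is a sum of $R$ independent hypergeometric variables, with total mean $Rm|U||U'|/n$. Hoeffding's (1963) bound applies to sampling without replacement, so a deviation of $R^{-1/3}N$ has probability at most $2\exp(-2nR^{1/3})$.

By a union bound over at most $m4^n$ pairs, almost every graph has all these counts within $o(N)$ of their means. Restrict to these graphs and apply Lemma 4.

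*Windows.* Let $X_i$ list the objects of the facts in community $i$. Pass to a subsequence on which the label frequencies in each community converge, as do all joint entropies of the $X_i$ and the layers, divided by $B$. The limit is a polymatroid $h$ with $\sum_jh(Y_j)\le\lim P/B$. By (5), the $X_i$ are independent in $h$, each of mass $1/m$.

Let $A_i$ be the set of labels with positive limiting frequency in community $i$. For $a,b\in A_i$, mixing gives $\Omega(N)$ facts with labels $(a,b)$. By (5) and Lemma 4, their intervals cannot be empty:
$$a_{j-1}<b_j\qquad\text{for all }a,b\in A_i\text{ and }1\le j\le k.\tag{6}$$

All but $o(N)$ facts of community $i$ have both labels in $A_i$. Hence
$$J_{i,j}=\Big(\min_{a\in A_i}a_{j-1},\ \max_{b\in A_i}b_j\Big]$$
is a window of $X_i$ in $h$. By (6) at index $j+1$, the window $J_{i,j}$ ends before $J_{i,j+2}$ begins. Every $X_i$ therefore has $K=\lceil k/2\rceil$ disjoint windows.

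Merge adjacent layers that are not separated by an endpoint of one of these windows. This leaves $\ell\le\min\{L,2mK+1\}$ blocks and does not increase the sum of their entropies.

*Part 1.* Here $K\ge3$, so Lemma 2(2) gives
$$K\ln(2/\delta)=O(\lambda(\ell))=O\big(\lambda(\min\{m,L\})+\lambda(K)\big).$$
The last term is absorbed because $\lambda(K)=o(K)$ and $\lambda\ge1$.

*Part 2.* Lemma 2(1) gives $\lim P/B=\Omega(k/\lambda(L))$.

Next, divide the merged blocks into consecutive runs of $4m$ blocks, the last possibly shorter. There are at most $K/2$ boundaries between runs, and each splits at most one window of each message. So every message keeps at least $K/2$ windows inside runs. Applying Lemma 2(1) to each run and summing gives $\lim P/B=\Omega(k/\lambda(m))$.

Together with $P\ge B-o(B)$, this proves part 2. □

### D.4 (Corollary 2)

Fix a community. By averaging, the other communities can be fixed so that the failure probability on queries in this one is still $o(1)$. Their entries are then constants, and can be built into the score and output functions. This is possible because the top $t$ entries of the chosen community in a layer, together with those constants, determine the layer's true active set.

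We obtain a sparse memory that solves $\mathcal G_1$ on $n/m$ entities using only the chosen community's entries. By Theorem 4(2), these entries have total size $\Omega(kB/m)$. Summing over the $m$ communities proves the corollary. □
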